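# Sharp Convergence Rates for FedSplit with Unlimited Local Steps, and Convergence at Any Shared Width

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSplit is a personalized federated learning method that averages some hidden neurons across clients and keeps the others local. For two-layer ReLU networks, Wang, Tang and Li (2023) proved linear convergence under two strong restrictions: the shared width is quartic in the total sample size, and clients move very little between communications. We remove each restriction in turn. First, we allow any number of local steps at a fixed step size and prove an asymptotically sharp contraction factor. With long local runs the factor approaches $1/2$ whatever the data, so the number of rounds falls from polynomial to logarithmic. The guarantee holds for each client, at smaller widths, and with no assumption relating different clients. Second, for short local runs we prove linear convergence at every shared width, even a single neuron, by a multiscale argument that does not linearize the shared layer. We also extend the analysis to splits chosen adaptively in each round.

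## 1. Introduction

In federated learning, clients train a model together without pooling their data (McMahan et al., 2017). When their data are heterogeneous, one model may not suit them all. The FedSplit method of Wang et al. (2023) therefore gives each client $m_1$ personalized neurons alongside $m_2$ shared ones. A client trains both groups for $G$ steps of size $\eta_l$, and the server averages only the shared updates.

The main theorem of Wang et al. concerns $C$ clients with $n$ samples each, where all $N=Cn$ inputs are pairwise non-parallel. Let $\lambda^s,\gamma^s$ be the least eigenvalue and condition number of the pooled neural tangent kernel (NTK). Let $\lambda^p,\gamma^p$ be those of its client-wise diagonal part. Under the conditions in the first row of Table 1, their theorem gives

$$\|h(t)-y\|^2\le\Big(1-\tfrac12(\rho_1\lambda^s+\rho_2\lambda^p)\Big)^t\|h(0)-y\|^2,\qquad \rho_1=\frac{\eta_g\eta_lG}{C},\quad \rho_2=\eta_lG. \tag{1}$$

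Here $h(t)$ is the prediction vector after round $t$ and $\eta_g$ is the server step size. Since $\eta_lG$ is capped, extra local steps bring no gain. The bound also deteriorates as clients join, or as two clients' inputs approach each other.

Our starting point is the following observation. A client that trains a wide network to zero error divides the correction equally between its two groups of neurons. The personalized half survives aggregation. The shared half is replaced by an average, which acts as a positive semidefinite operator in a suitable norm. Hence the error should halve in each round, however different the clients are. Theorem 1 proves this and gives the rate for every $G$. Theorem 2 shows, by a different argument, that convergence does not require a wide shared layer at all.

**Table 1.** Sufficient conditions and resulting round counts for bounded labels, omitting constants and logarithms. Here $L\le n$ is the largest squared spectral norm of a client's input matrix, $\lambda=\lambda^p$, and $\kappa=L/\lambda$.

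| Result | $m_1$ | $m_2$ | Largest $\eta_lG$ | Rounds |
|---|---|---|---|---|
| Wang et al. (2023) | $C^2n^4/\lambda^4$ | $C^4n^4/(\lambda^s)^4$ | $\lambda/(\gamma^s\gamma^pN^2)$ | $\gamma^s\gamma^pN^2/\lambda^2$ |
| Theorem 1 | $nL^3/\lambda^4$ | $nL^3/\lambda^4$ | unlimited | $1$ |
| Theorem 2(a) | $nL^6/\lambda^7$ | $1$ | $e^{-O(\kappa)}/L$ | $e^{O(\kappa)}$ |
| Theorem 2(b), $\eta_g\lesssim1/\kappa$ | $nL^6/\lambda^7$ | $1$ | $\lambda/L^2$ | $\kappa^2$ |

Section 2 discusses earlier work. Section 3 describes FedSplit and states the main results. Section 4 treats changing splits, and Section 5 discusses limitations. The proofs are in Supplementary Materials A–D.

## 2. Related Work

### 2.1 Over-parameterized global models

Du et al. (2019) proved linear convergence of gradient descent on wide two-layer ReLU networks. Oymak and Soltanolkotabi (2020) reduced the width to order $n\|X\|^6/\lambda^4$. We use their methods of counting activation changes and bounding path length. Huang et al. (2021) treated FedAvg with a local step size inversely proportional to $G$, and the proof of (1) follows their approach. Deng et al. (2021) and Jian and Liu (2025) give further results for wide federated networks. These works train a single model, which cannot fit conflicting labels on different clients.

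The closest precedent for Theorem 2 is Caron et al. (2025), where a nearly constant part of the kernel drives convergence while other neurons learn features. Their results are centralized. They cover gradient descent for smooth activations and gradient flow for ReLU. Discrete ReLU steps are harder because they need not decrease the loss. Davis et al. (2020) analyze nonsmooth iterations asymptotically, and Chzhen and Schechtman (2026) obtain rates through stratifications. We instead use the dyadic energy idea of quantitative differentiation (see Cheeger, 2012), which gives an estimate independent of the dimension, the shared width and the number of clients.

### 2.2 Personalization models

Agarwal et al. (2020) study sums of global and local predictors. Pillutla et al. (2022) and Chen et al. (2023) prove stationarity rates for smooth objectives with shared and personal parameters. Mishchenko et al. (2023) introduced the principle that enough personal parameters can neutralize heterogeneity. Their method fine-tunes the personal parameters before taking a shared gradient step, and their analysis assumes cocoercivity. We establish this principle for simultaneous local training of a nonsmooth, nonconvex network.

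### 2.3 Split-personalization models

Li et al. (2021) used a block-diagonal NTK to analyze local batch normalization. Wang et al. (2023) analyzed neuron-wise splitting, and (1) is the strongest guarantee for FedSplit that we know of in the literature. They also proposed dynamic FedFac, which recomputes the split in each round by factor analysis, and left its theory open.

## 3. The FedSplit Methodology

### 3.1 Problem formulation

Client $c$ holds an input matrix $X_c\in\mathbb R^{n\times d}$ and labels $y_c\in\mathbb R^n$. Its parameters are $\theta_c=(v_c,u)$, with personalized weights $v_c\in\mathbb R^{m_1d}$ and shared weights $u\in\mathbb R^{m_2d}$. With $\sigma$ the ReLU function, define

$$f_c^p(v_c)=\frac1{\sqrt{m_1}}\sum_{q=1}^{m_1}a_q^p\,\sigma(X_cv_{c,q}),\qquad f_c^s(u)=\frac1{\sqrt{m_2}}\sum_{r=1}^{m_2}a_r^s\,\sigma(X_cu_r).$$

The client's error vector is $e_c=f_c^p+f_c^s-y_c$. Stacking these vectors gives $e=h-y$. Hidden weights are initialized independently from $N(0,I_d)$. Output weights are independent uniform signs and stay fixed.

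Unmarked norms are Euclidean or spectral, and $\|z\|_A^2=z^\top Az$. The letter $K$ denotes a sufficiently large absolute constant that may change between occurrences.

### 3.2 Model estimation

Let $J_c=[J_c^p,J_c^s]$ be the Jacobian of $e_c$, with the convention $\sigma'(z)=\mathbb I\{z\ge0\}$. Write $\eta=\eta_l$ and $\tau=\eta G$.

**Local update.** Starting from $\theta_c(t)$, client $c$ performs $G$ steps of

$$\theta\leftarrow\theta-\eta J_c(\theta)^\top e_c(\theta).$$

Let $\Delta_c=(\Delta_c^p,\Delta_c^s)$ be its total displacement. As in the accumulated updates of Wang et al., the factor $1/n$ in the loss is absorbed into $\eta$.

**Global update.** The new parameters are

$$v_c(t+1)=v_c(t)+\Delta_c^p,\qquad u(t+1)=u(t)+\frac{\eta_g}{C}\sum_c\Delta_c^s.$$

### 3.3 Theoretical properties

Our assumption concerns one client at a time.

**Assumption 1 (Locally non-parallel data).** Every sample satisfies $0<\|x_i\|\le1$ and $|y_i|\le M$. No two inputs of the same client are parallel.

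Different clients may therefore hold the same input with different labels.

**Definition 1 (Neural tangent kernels).** Let $H^s\in\mathbb R^{N\times N}$ have entries

$$H^s_{ij}=\mathbb E_{w\sim N(0,I)}\big[x_i^\top x_j\,\mathbb I\{w^\top x_i\ge0,\ w^\top x_j\ge0\}\big].$$

Let $H_c$ be its diagonal block for client $c$, and let $H^p=\operatorname{diag}(H_1,\dots,H_C)$.

Pairwise non-parallel inputs give a positive definite kernel (Du et al., 2019, Theorem 3.1). Thus $\lambda=\lambda^p=\lambda_{\min}(H^p)>0$, while $\lambda^s=\lambda_{\min}(H^s)$ may vanish. For $\delta\in(0,1)$, put

$$L=\max_c\|X_c\|^2,\qquad\kappa=\frac L\lambda,\qquad m_*=\frac{nL^3}{\lambda^4}\Big(M^2+\log\frac{8N}\delta\Big).$$

We have $H^p\preceq(L/2)I$; see (A.1).

For quadratic losses, local steps are known to act as a preconditioner (Charles and Konečný, 2020). We use that preconditioner to measure the error.

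**Definition 2 (Local training matrix).** For $0<\eta\le1/(2L)$, let

$$\Phi_c=\eta\sum_{g=0}^{G-1}(I-2\eta H_c)^g,\qquad\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_C),\qquad\rho=\frac{1-(1-2\eta\lambda)^G}{2}.$$

Here $\Phi=\phi(H^p)$, where $\phi(x)$ is nonincreasing and $x\phi(x)$ is increasing on $[\lambda,L/2]$. Hence

$$\|\Phi\|=\rho/\lambda,\qquad\operatorname{cond}(\Phi)\le\gamma^p,\qquad\rho I\preceq H^p\Phi\preceq\tfrac12I. \tag{2}$$

**Theorem 1 (Convergence Rate).** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1/2]$ and $m_1,m_2\ge K\varepsilon^{-6}m_*$. With probability at least $1-\delta$, the following hold for all $G\ge1$, $0<\eta\le1/(2L)$, $0<\eta_g\le2$ and $t\ge0$.*

*(i) Each round satisfies $\|e(t+1)\|_\Phi\le(1-(1-\varepsilon)\rho)\|e(t)\|_\Phi$. Consequently,*

$$\|h(t)-y\|\le\sqrt{\gamma^p}\,\big(1-(1-\varepsilon)\rho\big)^t\,\|h(0)-y\|.$$

*(ii) The worst client has the same rate:*

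$$\max_c\|e_c(t)\|\le K\varepsilon^{-1}\sqrt{\gamma^p}\,\big(1-(1-\varepsilon)\rho\big)^t\max_c\|e_c(0)\|.$$

*(iii) If $\tau L\le1/K$, then also*

$$\|h(t)-y\|^2\le(1-\rho_1\lambda^s-\rho_2\lambda^p)^t\,\|h(0)-y\|^2.$$

The proof is in Supplementary Materials B. The step size required for (1) has $\tau L=O(1/(CN))$, so part (iii) strengthens (1) in its own regime.

The larger gain comes from part (i). Taking $\eta=1/(2L)$ and $G\ge\kappa$ gives $\rho>0.3$. Relative error $\epsilon_0$ is then reached in $O(\log(\gamma^p/\epsilon_0))$ rounds, compared with $O(\gamma^s\gamma^pN^2\lambda^{-2}\log(1/\epsilon_0))$ from (1). As $G\to\infty$, the contraction factor tends to $(1+\varepsilon)/2$.

The next result shows that $\rho$ is sharp, including its leading constant, for wide networks with many clients. It also shows that some personalized width is necessary.

**Proposition 1 (Sharpness).**

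*(i) Suppose all inputs are mutually orthogonal and each client has an input of squared norm $2\lambda$. Let $e^\circ\in\mathbb R^C$ collect the errors at one such input per client. Under the conditions of Theorem 1, with probability at least $1-\delta$, for all $t$,*

$$\|e^\circ(t+1)\|\ge\big(1-(1+\varepsilon+\eta_g/C)\rho\big)\|e^\circ(t)\|.$$

*(ii) For even $C$, there are data with $n=L=M=1$ and $\lambda=1/2$ with the following property. If $m_1\le\log_2C-2$, then with probability at least $0.7$ we have $\|e(t)\|^2\ge2$ for all $t$, whatever $m_2$, $G$ and the step sizes.*

The proof is in Supplementary Materials D.

Last, we turn to the shared width, which determines the size of each message. In contrast to $m_1$, it needs no lower bound.

**Theorem 2 (Convergence at Any Shared Width).** *Suppose Assumption 1 holds, $m_1\ge K\kappa^3m_*$ and $m_2\ge1$. Assume one of the following:*

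*(a) $0<\eta_g\le2$ and $\tau L\le e^{-K\kappa}$;*

*(b) $0<\eta_g\le1/(K\kappa)$ and $\tau L\le1/(K\kappa)$.*

*Then, with probability at least $1-\delta$, for all $t$,*

$$\|h(t)-y\|^2\le2\,(1-\rho_2\lambda^p)^t\,\|h(0)-y\|^2.$$

The proof is in Supplementary Materials C. The main case is (a), which includes ordinary averaging. The shared neurons may change activation patterns arbitrarily often, and we show that the loss still decreases over a block of rounds.

For $C\ge2$ we have $\rho_2\lambda^p\ge\frac12(\rho_1\lambda^s+\rho_2\lambda^p)$. Moreover, when $C$ is large in terms of $\kappa$ and $M$, the step size and personalized width required for (1) satisfy case (a) for every $\eta_g\le2$. In that regime the hypothesis $m_2\gtrsim N^4/(\lambda^s)^4$ can be deleted from (1) at the cost of a factor $2$.

## 4. Dynamic Decomposition

### 4.1 Static and dynamic algorithms

Now let each client store its own copy of all $m_1+m_2$ neurons, initialized and scaled as in Section 3.1. After local training in round $t$, the server selects the neurons whose updates will be averaged. Let $P_t$ be the coordinate projection onto their weights. The update is

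$$\theta_c(t+1)=\theta_c(t)+(I-P_t)\Delta_c+\frac{\eta_g}{C}P_t\sum_{c'}\Delta_{c'}. \tag{3}$$

Static FedSplit is the case $P_t=P^s$, the projection onto the second group.

Choosing $P_t$ by factor analysis gives dynamic FedFac with full participation, subject to one convention. Algorithm 2 of Wang et al. does not specify the base weight of a neuron that has just become shared. In (3), each client adds the averaged update to its own copy.

### 4.2 Convergence under adaptive splits

Define

$$\Gamma=C^{-1}(H^p)^{-1/2}H^s(H^p)^{-1/2},\qquad\beta=\lambda_{\min}(\Gamma)\ge\frac{2\lambda^s}{CL}.$$

**Theorem 3 (Dynamic Convergence).** *Suppose Assumption 1 holds, $G\ge1$ and $0<\eta\le1/(2L)$. The projections $P_t$ may depend arbitrarily on the data, the initialization and the training history.*

*(i) If no neuron of the first group is ever selected, then parts (i) and (ii) of Theorem 1 hold for (3) under the same conditions.*

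*(ii) Suppose $\lambda^s>0$, $\eta_g=1$ and $m_1,m_2\ge KC\beta^{-8}m_*$. With probability at least $1-\delta$, every sequence of splits satisfies*

$$\|e(t)\|_\Phi^2\le(1-\beta\rho/2)^t\|e(0)\|_\Phi^2\qquad\text{for all }t.$$

The two parts are proved in Supplementary Materials B and D. Neither requires the split to stabilize.

## 5. Conclusion and Discussion

With two wide groups of neurons, FedSplit tolerates unlimited local training and needs only logarithmically many rounds. With short local runs, it converges at every shared width. The first result also holds under adaptive sharing.

Several limitations remain. The step size in Theorem 2(a) is exponentially small in $\kappa$, and we do not know whether this is necessary. We do not treat narrow shared layers together with long local runs, or partial participation. Theorem 3 does not cover implementations that overwrite a newly shared neuron with a common weight. Finally, our results concern training error and do not quantify the statistical benefit of sharing.

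## Supplementary Materials

### A. Initialization and local training

Consider one client and one group of width $m$. For $Z\in\mathbb R^{n\times m}$, let $J[Z]$ have $(i,r)$ block $m^{-1/2}a_rZ_{ir}x_i^\top$. Then

$$\|J[Z]^\top\alpha\|^2=\frac1m\sum_r\Big\|\sum_iZ_{ir}\alpha_ix_i\Big\|^2\le L\sum_i\alpha_i^2\,\frac1m\sum_rZ_{ir}^2. \tag{A.1}$$

Thus each group's Jacobian has norm at most $\sqrt L$ everywhere. Taking expectations at initialization gives $H_c\preceq(L/2)I$, so $\kappa\ge2$. Integrating each ReLU along a segment gives

$$f_c(w')-f_c(w)=\Big(\int_0^1J_c\big(w+x(w'-w)\big)\,dx\Big)(w'-w). \tag{A.2}$$

We use the following form of the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3). The average of $m$ i.i.d. $p\times p$ matrices lying between $0$ and $LI$ differs from its mean by more than $x$ in norm with probability at most $2p\exp(-mx^2/(8L^2))$.

**Lemma A.1 (Initialization).** *Let $\mu\in(0,1]$ and $b\ge1$. Put $M_0=\sqrt n\,(M+2\sqrt{\log(8N/\delta)})$ and $R=bM_0/\sqrt\lambda$.*

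*(a) At any widths, $\max_c\|e_c(0)\|\le M_0$ with probability at least $1-\delta/4$.*

*(b) Suppose a group has width $m\ge Kb^2\mu^{-6}m_*$. With probability at least $1-\delta/4$, there are matrices $F_c$ such that*

$$F_cF_c^\top=H_c,\qquad\|J_c(w)-F_c\|\le\mu\sqrt\lambda$$

*for all $c$ and all $w$ within distance $R$ of that group's initial weights. For the shared group, the matrix $\widehat\Gamma$ with blocks $C^{-1}H_c^{-1/2}F_cF_{c'}^\top H_{c'}^{-1/2}$ also satisfies $\|\widehat\Gamma-\Gamma\|\le2\mu$.*

**Proof.** (a) Each $a_r\sigma(w_r^\top x_i)$ is symmetric and is dominated in absolute value by a standard Gaussian. Each initial prediction is therefore sub-Gaussian with variance proxy $2$. A union bound proves the claim.

(b) Put $\varsigma=\mu^2/(12\kappa)$. The event $|w_r(0)^\top x_i|\le\varsigma\|x_i\|$ has probability at most $\varsigma$. By Chernoff's bound, except with probability $Ne^{-\varsigma m/3}$, every sample has at most $2\varsigma m$ such neurons.

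Any other neuron must move by more than $\varsigma$ to change its activation. Within distance $R$, at most $R^2/\varsigma^2\le\varsigma m$ neurons move that far. Writing $J_c^0$ for the initial Jacobian, (A.1) gives

$$\|J_c(w)-J_c^0\|\le\sqrt{3\varsigma L}=\mu\sqrt\lambda/2.$$

Let $\widehat H_c=J_c^0J_c^{0\top}$. For the shared group, let $J^0$ stack the $J_c^0$. Except with probability $4N\exp(-m\mu^2/(32\kappa^2))$, matrix Hoeffding gives

$$\max_c\|\widehat H_c-H_c\|\le\mu\lambda/2,\qquad C^{-1}\|J^0J^{0\top}-H^s\|\le\mu\lambda/2,$$

the second inequality being for the shared group only. Since $m_*\ge\kappa^3\log(8N/\delta)$, the failure probabilities sum to at most $\delta/4$.

Set $F_c=H_c^{1/2}\widehat H_c^{-1/2}J_c^0$. Then $F_cF_c^\top=H_c$ and $\|F_c-J_c^0\|=\|H_c^{1/2}-\widehat H_c^{1/2}\|$. If $\alpha$ is a unit eigenvector of this last difference with eigenvalue $x$, then

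$$\alpha^\top(H_c-\widehat H_c)\alpha=x\,\alpha^\top(H_c^{1/2}+\widehat H_c^{1/2})\alpha.$$

Hence $|x|\le\mu\sqrt\lambda/2$, which proves the Jacobian bound.

Finally, the stack of the matrices $C^{-1/2}H_c^{-1/2}F_c$ has norm at most $1$. Replacing each $F_c$ by $J_c^0$ changes it by at most $\mu/2$. Thus $\|\widehat\Gamma-\Gamma\|\le\mu+\mu^2/4+\mu/2\le2\mu$. ∎

When both groups satisfy part (b), write $F_c=[F_c^p,F_c^s]$ and let $\mathbb B_c$ be the ball of radius $R$ around $\theta_c(0)$. Then

$$F_cF_c^\top=2H_c,\qquad\|J_c(\theta)-F_c\|\le\mu\sqrt{2\lambda}\quad\text{on }\mathbb B_c. \tag{A.3}$$

The next lemma bounds the error of linearizing a whole local run relative to its displacement, uniformly in $G$.

**Lemma A.2 (Local run).** *Assume (A.3), $\mu\le1/40$ and $\eta\le1/(2L)$. Let $Y=\|F_c^\top\Phi_ce_c(t)\|$. If the ball of radius $2Y$ around $\theta_c(t)$ lies in $\mathbb B_c$, then*

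$$\|\Delta_c+F_c^\top\Phi_ce_c(t)\|\le40\mu Y.$$

**Proof.** Drop the index $c$ and put $\nu=2\lambda$. Let $\delta_j,e_j,J_j$ be the displacement, error and Jacobian after $j$ local steps. Their linearized counterparts are

$$\bar e_j=(I-2\eta H)^je_0,\qquad\bar\delta_j=-\eta F^\top\sum_{i<j}\bar e_i.$$

They satisfy $\bar e_j=e_0+F\bar\delta_j$. Diagonalizing $H$ shows that

$$\eta j\sqrt\nu\,\|\bar e_j\|\le\|\bar\delta_j\|\le\|\bar\delta_G\|=Y\qquad(j\le G). \tag{A.4}$$

We prove $\|\delta_g-\bar\delta_g\|\le40\mu Y$ by induction on $g\le G$. The case $g=0$ is trivial. Suppose the bound holds for all $j<g$. For these $j$ we have $\|\delta_j\|\le2Y$, so (A.2) and (A.3) give

$$e_j=e_0+F\delta_j+\zeta_j,\qquad\|\zeta_j\|\le2\mu\sqrt\nu\,Y.$$

*Step 1: local decay.* For $j+1<g$ we have $e_{j+1}=e_j-\eta\widetilde JJ_j^\top e_j$, where $\widetilde J$ is an average of Jacobians in $\mathbb B_c$. Both $\widetilde J^\top e_j$ and $J_j^\top e_j$ are within $\mu\|F^\top e_j\|$ of $F^\top e_j$. Also $\eta\|\widetilde J\|^2\le1$. Therefore

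$$\|e_{j+1}\|^2\le\|e_j\|^2-\eta\big[2(1-2\mu-\mu^2)-(1+\mu)^2\big]\|F^\top e_j\|^2\le(1-\eta\nu/2)\|e_j\|^2.$$

*Step 2: the sum of the errors.* We claim that

$$\eta\sqrt\nu\sum_{j<g}\|e_j\|\le25Y. \tag{A.5}$$

We use a regret inequality of the kind employed by Ji and Telgarsky (2020). Let $k=\min\{g,\lceil1/(\eta\nu)\rceil\}$, so that $\eta\nu k\le2$. For $j<k$,

$$J_j(\delta_j-\bar\delta_k)=e_j-b_j,\qquad b_j=\bar e_k+\zeta_j-(J_j-F)(\delta_j-\bar\delta_k).$$

By (A.4), $\eta k\sqrt\nu\,\|b_j\|\le Y+10\mu Y\le2Y$. Expanding one gradient step and using $\eta\|J_j\|^2\le1$ gives

$$\|\delta_{j+1}-\bar\delta_k\|^2\le\|\delta_j-\bar\delta_k\|^2-\tfrac\eta2\|e_j\|^2+2\eta\|b_j\|^2.$$

Summing and applying Cauchy–Schwarz yields

$$\Big(\eta\sqrt\nu\sum_{j<k}\|e_j\|\Big)^2\le\eta\nu k\Big(2Y^2+4\eta k\max_{j<k}\|b_j\|^2\Big)\le20Y^2.$$

If $k<g$, then $\eta\nu k\ge1$, and Step 1 gives

$$\sum_{k\le j<g}\|e_j\|\le\frac{4\|e_k\|}{\eta\nu}\le4\sum_{j<k}\|e_j\|.$$

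This proves (A.5).

*Step 3: comparison.* The difference $q_j=\delta_j-\bar\delta_j$ obeys

$$q_{j+1}=(I-\eta F^\top F)q_j-\eta F^\top\zeta_j-\eta(J_j-F)^\top e_j.$$

Each eigenvalue $x$ of $FF^\top$ lies in $[\nu,1/(2\eta)]$. With $y=\eta(i+1)$,

$$\sqrt x\,(1-\eta x)^i\le2\sqrt x\,e^{-xy}\le2y^{-1/2}e^{-\nu y/2}.$$

Comparison with an integral gives $\eta\sum_{i\ge0}\|(I-\eta F^\top F)^iF^\top\|\le6/\sqrt\nu$. Unrolling the recursion and using (A.5), we obtain $\|q_g\|\le12\mu Y+25\mu Y\le40\mu Y$. ∎

### B. Proofs of Theorem 1 and Theorem 3(i)

Work on the event of Lemma A.1 for both groups. We take $b$ to be an absolute constant and $\mu$ to be a small absolute multiple of $\varepsilon$. The rest of the argument is deterministic and uses the general update (3). Define

$$z_c=H_c^{-1/2}e_c,\qquad A_c=H_c\Phi_c,\qquad s_c=A_cz_c,\qquad U_c=F_c^\top H_c^{-1/2}.$$

Then $U_c^\top U_c=2I$ and $U_c^\top P^sU_c=I$. Write $z,s$ for the stacked vectors and $A=\operatorname{diag}(A_c)$. Put

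$$S_c=\|s_c\|,\qquad S^2=\frac1C\sum_cS_c^2,\qquad V_c=\|z_c\|_{A_c}^2=\|e_c\|_{\Phi_c}^2,\qquad V=\frac1C\sum_cV_c.$$

By (2),

$$\rho V_c\le S_c^2\le V_c/2,\qquad V_c(0)\le\rho M_0^2/\lambda. \tag{B.1}$$

A superscript $+$ denotes the next round. Call round $t$ *regular* if, for every $c$, the ball of radius $3S_c+6S$ around $\theta_c(t)$ lies in $\mathbb B_c$.

**Step 1: one regular round.** Lemma A.2 applies with $Y=\sqrt2S_c$. It gives $\|\Delta_c+U_cs_c\|\le40\sqrt2\,\mu S_c$, and hence $\|\theta_c^+-\theta_c\|\le3S_c+6S$.

Put $\psi=C^{-1}\sum_cU_cs_c$. By (A.2) and (A.3),

$$z^+=z-B_ts+\xi,\qquad\|\xi_c\|\le K_1\mu(S_c+S), \tag{B.2}$$

where $K_1\ge1$ is absolute and

$$(B_ts)_c=U_c^\top(I-P_t)U_cs_c+\eta_gU_c^\top P_t\psi.$$

The matrix $B_t$ is symmetric, with quadratic form

$$s^\top B_ts=\sum_c\|(I-P_t)U_cs_c\|^2+\eta_gC\|P_t\psi\|^2. \tag{B.3}$$

For the rest of this section, $P_t\preceq P^s$. Jensen's inequality and $\eta_g\le2$ then give $I\preceq B_t\preceq3I$. In the static case, $B_t=I+\eta_g\widehat\Gamma$.

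**Step 2: an energy inequality.** Consider any symmetric matrices with $\rho I\preceq A\preceq I/2$ and $I\preceq B\preceq3I$, and let $s=Az$. The matrix $Q=A^{1/2}BA^{1/2}$ has spectrum in $[\rho,3/2]$. Thus $\|I-Q\|\le1-\rho$ and $(I-Q)^2\preceq I-Q/2$. It follows that

$$\|z-Bs\|_A^2\le\min\big\{(1-\rho)^2\|z\|_A^2,\ \|z\|_A^2-\tfrac12\|s\|^2\big\}.$$

Since $\|A(z-Bs)\|\le\frac52\|s\|$, we also have

$$\|z-Bs+\xi\|_A^2\le\|z-Bs\|_A^2+5\|s\|\|\xi\|+\tfrac12\|\xi\|^2. \tag{B.4}$$

For $\alpha\in(0,1]$, put $q_\alpha=(1-\alpha)(1-\rho)^2+\alpha$. Taking a convex combination of the two bounds in the minimum and applying Young's inequality gives

$$\|z-Bs+\xi\|_A^2\le q_\alpha\|z\|_A^2-\frac\alpha4\|s\|^2+\frac{26}\alpha\|\xi\|^2. \tag{B.5}$$

**Step 3: the system and each client.** Choose $\mu$ with $K_1\mu\le\varepsilon/80$, and let $\alpha\in\{\varepsilon/2,1\}$. Applying (B.5) to (B.2) gives

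$$V^+\le q_\alpha V-\frac\alpha8S^2. \tag{B.6}$$

Next apply (B.5) to one client, with $B=U_c^\top(I-P_t)U_c$, which lies between $I$ and $2I$. The perturbation is now $\xi_c-\eta_gU_c^\top P_t\psi$, of norm at most $K_1\mu S_c+3S$. Hence

$$V_c^+\le q_\alpha V_c-\frac\alpha8S_c^2+\frac{468}\alpha S^2.$$

The potential $W_c=V_c+4000\alpha^{-2}V$ therefore satisfies

$$W_c^+\le q_\alpha W_c-\frac\alpha8(S_c^2+S^2). \tag{B.7}$$

**Step 4: every round is regular.** Take $\alpha=1$, and suppose all rounds before $t$ are regular. Fix $c$ and let $x_j=(S_c(j)^2+S(j)^2)^{1/2}$. By (B.1), $\rho W_c(j)\le4000x_j^2$ and $x_j^2\le W_c(j)$. Inequality (B.7) gives

$$\sqrt{W_c(j)}-\sqrt{W_c(j+1)}\ge\sqrt\rho\,x_j/K\quad(j<t),\qquad x_t\le\sqrt{W_c(0)}.$$

Consequently,

$$\sum_{j\le t}\big(3S_c(j)+6S(j)\big)\le K\sqrt{W_c(0)/\rho}\le K_2M_0/\sqrt\lambda,$$

where $K_2$ does not depend on $b$ or $\mu$. Take $b=K_2$. The terms with $j<t$ bound $\|\theta_c(t)-\theta_c(0)\|$, so round $t$ is regular.

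**Step 5: parts (i) and (ii).** For $\alpha=\varepsilon/2$, the bound $\rho\le1/2$ gives

$$q_\alpha\le(1-\rho)^2+\varepsilon\rho\le\big(1-(1-\varepsilon)\rho\big)^2.$$

Now (B.6), (B.7) and (2) prove parts (i) and (ii) of Theorem 1, as well as Theorem 3(i).

**Step 6: part (iii).** Let the split be static and put $p=(H^p)^{1/2}e$. Then $s=\Phi p$ and $\|\Phi-\tau I\|\le\tau^2L$. By (B.2) and Lemma A.1,

$$z^+-z=-\tau(I+\eta_g\Gamma)p+\xi',\qquad\|\xi'\|\le K(\mu+\tau L)\tau\|p\|.$$

Since $e^+=e+(H^p)^{1/2}(z^+-z)$,

$$\|e^+\|^2\le\|e\|^2-2\tau p^\top(I+\eta_g\Gamma)p+K(\mu+\tau L)\tau\|p\|^2.$$

When $\mu$ and $\tau L$ are below a small absolute constant, the right side is at most

$$\|e\|^2-\tau p^\top(I+\eta_g\Gamma)p=\|e\|^2-e^\top(\rho_1H^s+\rho_2H^p)e.$$

This proves part (iii). ∎

### C. Proof of Theorem 2

Use Lemma A.1(a). Apply Lemma A.1(b) to the personalized group only, with $\mu=1/10$ and $b=K\kappa^{3/2}$.

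Fix a large absolute constant $K_0$ and divide training into epochs of $T$ rounds. In case (a), take $T=2^k$ with $k=\lceil K_0\kappa\rceil$. In case (b), take $T=1$. Put

$$\omega=T\tau L,\qquad x=T\tau\lambda=\omega/\kappa.$$

The hypotheses ensure $\omega\le1/(K_0\kappa)$, and in case (b) also $\eta_g\le1/(K_0\kappa)$. The constants $K$ in the estimates below do not depend on $K_0$.

Consider one epoch and number its rounds from $0$. Let $e_c$ be the error at its start, and put $E_c=\|e_c\|$ and $E^2=C^{-1}\sum_cE_c^2$. The subscript $(c,t,g)$ denotes a local iterate.

**Step 1: bounds valid at all widths.** By (A.1) and (A.2), a local step changes the error by at most $2\eta L$ times its norm. Hence $\|e_{c,t,g}\|\le2\|e_c(t)\|$ and

$$\|e_c(t+1)-e_c(t)\|\le2\tau L\|e_c(t)\|+4\tau L\,C^{-1/2}\|e(t)\|.$$

Since $\omega$ is small, iterating gives, throughout the epoch,

$$\|e_{c,t,g}-e_c\|\le K\omega(E_c+E),\qquad\|u(t+1)-u(t)\|\le K\eta_g\tau\sqrt L\,E. \tag{C.1}$$

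The first bound also holds for $e_c(T)$. Every local step has length at most $K\eta\sqrt L(E_c+E)$.

**Step 2: the shared group.** Define

$$\Sigma=\frac1C\sum_ce_c^\top\big(f_c^s(u(T))-f_c^s(u(0))\big).$$

In case (b), (C.1) gives $\Sigma\le K\eta_g\omega E^2$. For case (a) we need the following estimate.

**Lemma C.1 (Multiscale descent).** *If $T=2^k$ with $k\ge1$, then $\Sigma\le K\omega(\omega+1/k)E^2$.*

**Proof.** For $0\le j\le k$, let $\mathcal I_j$ be the partition of $[0,T)$ into intervals of length $2^j$. Let $\Delta_Iu$ be the increment of $u$ across $I$. Let $\hat u_j$ be the piecewise linear interpolation of $u$ at multiples of $2^j$. Represent the local shared iterates by the path

$$u_c(s)=u_{c,t,g}\qquad\text{for }s\in[t+g/G,\ t+(g+1)/G).$$

For $I\in\mathcal I_l$ with $l\ge1$, let $\chi_I$ be the value of $u$ at the midpoint of $I$ minus the average of its endpoint values. Put

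$$\mathcal V_j=\frac1{T2^j}\sum_{I\in\mathcal I_j}\|\Delta_Iu\|^2,\qquad\pi_l=\Big(\frac4{T2^l}\sum_{I\in\mathcal I_l}\|\chi_I\|^2\Big)^{1/2}.$$

The parallelogram identity gives $\mathcal V_{l-1}-\mathcal V_l=\pi_l^2$. Therefore

$$\mathcal V_j\ge\sum_{l=j+1}^k\pi_l^2. \tag{C.2}$$

Fix $j$. For $I\in\mathcal I_j$, let $\bar J_{c,I}$ be the average of $J_c^s(u_c(s))$ over $I$. Write the increment of $f_c^s(u(\cdot))$ across $I$ as

$$\bar J_{c,I}\Delta_Iu+\mathcal R_{c,I}.$$

*The main term.* Let $g_I=C^{-1}\sum_c\bar J_{c,I}^\top e_c$. The update rule and (C.1) give

$$\Delta_Iu=-\eta_g\tau2^j(g_I+\zeta_I),\qquad\|\zeta_I\|\le K\sqrt L\,\omega E.$$

Solve for $g_I$ and use $\eta_g\le2$ and $\|\Delta_Iu\|\le K2^j\tau\sqrt L\,E$. This yields

$$\sum_{I\in\mathcal I_j}g_I^\top\Delta_Iu\le-\frac T{2\tau}\mathcal V_j+K\omega^2E^2. \tag{C.3}$$

*The remainder.* For a path $w$ of shared weights, define the seminorm

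$$[w]_{c,I}=\Big(\sum_{i,r}\sup_{s\in I}|x_i^\top w_r(s)|^2\Big)^{1/2},$$

where $i$ ranges over the samples of client $c$.

Fix $i,r$ and let $D_{ir}=\sup_{s\in I}|x_i^\top(u_c(s)-\hat u_j(s))_r|$. The activations along $u_c$ and $\hat u_j$ can differ only where the affine function $x_i^\top\hat u_{j,r}(s)$ has absolute value at most $D_{ir}$. If its increment $p$ across $I$ is nonzero, this happens on at most a fraction $2D_{ir}/|p|$ of $I$.

By (A.2), neuron $r$ thus contributes at most $2D_{ir}/\sqrt{m_2}$ in absolute value to coordinate $i$ of $\mathcal R_{c,I}$. If $p=0$, it contributes nothing. Cauchy–Schwarz over $r$ gives

$$\|\mathcal R_{c,I}\|\le2\,[u_c-\hat u_j]_{c,I}.$$

Now decompose

$$u_c-\hat u_j=(u_c-\hat u_0)+\sum_{l=1}^j(\hat u_{l-1}-\hat u_l).$$

On a single round, bound each supremum for $u_c-\hat u_0$ by the sum of the absolute local increments and the absolute server increment. Minkowski's inequality and Step 1 then bound its seminorm on that round by $K\tau L(E_c+E)$. Squared seminorms are subadditive over intervals, so

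$$[u_c-\hat u_0]_{c,I}\le K2^{j/2}\tau L(E_c+E).$$

On each $I'\in\mathcal I_l$, the path $\hat u_{l-1}-\hat u_l$ equals $\chi_{I'}$ times a tent function of height one. Hence

$$[\hat u_{l-1}-\hat u_l]_{c,I}^2\le L\sum_{I'\in\mathcal I_l,\ I'\subseteq I}\|\chi_{I'}\|^2.$$

Summing over the $T2^{-j}$ intervals $I$ and applying Cauchy–Schwarz gives

$$\sum_{I\in\mathcal I_j}\|\mathcal R_{c,I}\|\le K\omega2^{-j/2}(E_c+E)+T\sqrt L\sum_{l=1}^j2^{-(j-l)/2}\pi_l. \tag{C.4}$$

*Averaging the scales.* By (C.3) and (C.4), every $j\in\{0,\dots,k\}$ satisfies

$$\Sigma\le-\frac T{2\tau}\mathcal V_j+T\sqrt L\,E\sum_{l=1}^j2^{-(j-l)/2}\pi_l+K\omega(\omega+2^{-j/2})E^2.$$

Average these inequalities with weights $p_j=(2j+1)/(k+1)^2$, which sum to one. For $l\ge1$,

$$\sum_{j<l}p_j=\frac{l^2}{(k+1)^2},\qquad\sum_{j\ge l}p_j2^{-(j-l)/2}\le\frac{Kl}{(k+1)^2}.$$

Using (C.2), we obtain

$$\Sigma\le\frac T{(k+1)^2}\sum_{l=1}^k\Big(-\frac{(l\pi_l)^2}{2\tau}+K\sqrt L\,E\,l\pi_l\Big)+K\omega(\omega+k^{-2})E^2.$$

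Completing the square bounds each summand by $K\tau LE^2$. This proves the lemma. ∎

In both cases we therefore have $\Sigma\le(K/K_0)\,xE^2$.

**Step 3: contraction over an epoch.** Suppose all personalized iterates of the epoch lie within distance $R$ of their initial values. For any two personalized Jacobians $\widetilde J,J$ in that ball, or averages of such Jacobians,

$$e_c^\top\widetilde JJ^\top e_c\ge(1-2\mu-\mu^2)\,e_c^\top H_ce_c\ge\tfrac34\lambda E_c^2.$$

Sum over the $TG$ personalized updates and use (A.2) and (C.1). This gives

$$e_c^\top\big(f_c^p(v_c(T))-f_c^p(v_c(0))\big)\le-\tfrac34xE_c^2+K\omega^2E_c(E_c+E).$$

With primes denoting the end of the epoch, it follows that

$$E_c'^2\le(1-\tfrac32x)E_c^2+2e_c^\top\big(f_c^s(u(T))-f_c^s(u(0))\big)+K\omega^2(E_c^2+E^2). \tag{C.5}$$

Average over $c$ and use Step 2 and $\omega^2\le x/K_0$. For $K_0$ large enough,

$$E'^2\le(1-x)E^2. \tag{C.6}$$

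For a single client, the middle term of (C.5) is at most $K\omega E_cE\le\frac x4E_c^2+K\kappa^2xE^2$. Thus $E_c'^2\le(1-x)E_c^2+K_3\kappa^2xE^2$ for an absolute $K_3\ge1$. The potential $W_c=E_c^2+2K_3\kappa^2E^2$ therefore satisfies

$$W_c'\le(1-x/2)W_c.$$

**Step 4: closing the induction.** By Step 1, which needs no containment assumption, the personalized path in an epoch has length at most $K\omega L^{-1/2}\sqrt{W_c}$. Suppose containment held in all earlier epochs. Then the total path length through the current epoch is at most

$$K\omega L^{-1/2}\kappa M_0\sum_{j\ge0}(1-x/2)^{j/2}\le K\kappa^{3/2}M_0/\sqrt\lambda\le R.$$

So containment and (C.6) hold in every epoch.

Finally, $1-x\le(1-\tau\lambda)^T$. Within an epoch, $\|e\|^2$ grows by a factor of at most $1+K\omega$. Since $(1+K\omega)/(1-x)\le2$, the bound follows for every $t$. ∎

### D. Proofs of Proposition 1 and Theorem 3(ii)

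**Proof of Proposition 1.** (i) A sample changes each weight vector only along its own input. By orthogonality, $e^\circ$ evolves exactly as if all other samples were deleted.

The reduced problem has $n=1$, $L=2\lambda$, $A=\rho I$ and $\Gamma=I/C$, and it satisfies the conditions of Theorem 1. By (B.2) and Lemma A.1,

$$\big\|e^\circ(t+1)-\big(1-(1+\eta_g/C)\rho\big)e^\circ(t)\big\|\le K\mu\rho\,\|e^\circ(t)\|.$$

Taking $K\mu\le\varepsilon$ proves the claim.

(ii) Give every client the same unit input. Label it $+1$ on half of the clients and $-1$ on the rest. Independently for each client, all personalized neurons are inactive with probability $2^{-m_1}$, in which case they never move.

Both halves contain such a client with probability at least $1-2\exp(-C2^{-m_1-1})\ge1-2e^{-2}>0.7$. These two clients always make the same prediction, so their squared errors sum to at least $2$. ∎

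**Proof of Theorem 3(ii).** Apply Lemma A.1 with $b=45\sqrt C/\beta$ and with $\mu$ a small absolute multiple of $\beta$. Equations (B.2) and (B.3) hold in every regular round, for any $P_t$. With $\eta_g=1$, Jensen's inequality gives

$$2\|s\|^2\ge s^\top B_ts\ge C\|\psi\|^2\ge C\|P^s\psi\|^2=s^\top\widehat\Gamma s\ge(\beta-2\mu)\|s\|^2.$$

Thus $Q=A^{1/2}B_tA^{1/2}$ lies between $0$ and $I$, so $(I-Q)^2\preceq I-Q$. Inequality (B.4) uses only $\|B_t\|\le3$ and $\|A\|\le1/2$, so it still applies. Hence

$$V^+\le V-(\beta-K\mu)S^2\le V-\tfrac\beta2S^2\le(1-\beta\rho/2)V.$$

By (B.1), this also gives $\sqrt V-\sqrt{V^+}\ge\beta\sqrt\rho\,S/4$.

Suppose all rounds before $t$ are regular. Summing the last inequality and using $S(t)\le\sqrt{V(0)}$ gives

$$\sum_{j\le t}S(j)\le\frac{5M_0}{\beta\sqrt\lambda}.$$

Since $3S_c+6S\le9\sqrt C\,S$, our choice of $b$ makes round $t$ regular. Induction completes the proof. ∎

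## References

- A. Agarwal, J. Langford and C.-Y. Wei. Federated residual learning. arXiv:2003.12880, 2020.
- F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee and H. Yang. Over-parameterised shallow neural networks with asymmetrical node scaling: global convergence guarantees and feature learning. *TMLR*, 2025.
- Z. Charles and J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.
- J. Cheeger. Quantitative differentiation: a general formulation. *Communications on Pure and Applied Mathematics*, 2012.
- Y. Chen, L. Cao, K. Yuan and Z. Wen. Sharper convergence guarantees for federated learning with partial model personalization. arXiv:2309.17409, 2023.
- E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
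- Y. Deng, M. M. Kamani and M. Mahdavi. Local SGD optimizes overparameterized neural networks in polynomial time. arXiv:2107.10868, 2021.
- S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- B. Huang, X. Li, Z. Song and X. Yang. FL-NTK: a neural tangent kernel-based framework for federated learning analysis. *ICML*, 2021.
- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- L. Jian and D. Liu. Widening the network mitigates the impact of data heterogeneity on FedAvg. arXiv:2508.12576, 2025.
- X. Li, M. Jiang, X. Zhang, M. Kamp and Q. Dou. FedBN: federated learning on non-IID features via local batch normalization. *ICLR*, 2021.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
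- K. Mishchenko, R. Islamov, E. Gorbunov and S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.
- K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi and L. Xiao. Federated learning with partial model personalization. *ICML*, 2022.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- F. Wang, H. Tang and Y. Li. Factor-assisted federated learning for personalized optimization with heterogeneous data. arXiv:2312.04281, 2023.
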